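# Minimax Regret of the Risk-averse Contextual Bandit Problem with Random Linear Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study mean-variance contextual bandits in which each arm has a random coefficient vector, so that the reward variance is an unknown quadratic form in the context. There are $K$ arms, $d$ features and $T$ rounds, and each covariance matrix has trace at most one and rank at most $k$, where $k\ge4$. For a fixed positive risk tolerance and $kK\le d$, we prove that the minimax regret against an adaptive adversary is
$$\min\{T,\ K^{1/2}T^{3/4},\ K^{2/3}d^{1/6}T^{2/3},\ K\sqrt{kdT}\}$$
up to a logarithmic factor. For $d/k\le K\le kd$ and long horizons, the rate changes to $(kK^3d^3)^{1/4}\sqrt T$. Consequently, the rate $\tilde O(d^{3/2}\sqrt{KT})$ that Lin, Wang and Zhou obtained for context-free variances remains attainable with context-dependent variances for all $K\le d^2$. At $K=d^2$ no policy improves on it by more than logarithms.

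**Keywords:** contextual bandit, mean-variance, random coefficients, minimax lower bound

## 1 Introduction

In a contextual bandit problem, a decision maker sees a feature vector for each of $K$ arms, pulls one arm, and observes only its reward. A risk-averse decision maker also cares about the spread of that reward. Lin, Wang and Zhou (2022) model this by giving arm $i$ the mean $x^\top\mu_i$ and the variance $\sigma_i^2$ in context $x$, and ranking arms by the mean minus $\rho$ times the variance. Their variant of Thompson sampling has regret $\tilde O((1+\rho+1/\rho)d^{3/2}\sqrt{KT})$.

In that model the context moves the return but never the risk. In their portfolio example, $\mu_i$ is the sensitivity of a portfolio to conditions in $d$ industrial sectors. If this sensitivity fluctuates with covariance $\Sigma_i$, as in the random-coefficient model of Hildreth and Houck (1968), the variance becomes $\sigma_i^2+x^\top\Sigma_ix$. The rank of $\Sigma_i$ is the number of risk factors.

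We determine how far the guarantee of Lin et al. can be carried in this direction. Their rate survives for up to $d^2$ arms, but their exponent $3/2$ can then no longer be lowered. With few factors, regret grows linearly in $K$. The reason is that an adversary can conceal where an arm's risk factors lie, at no extra cost in rank or trace.

### 1.1 Literature Review

Mean-variance bandits without contexts are studied by Sani et al. (2012) and Zhu and Tan (2020). Saux and Maillard (2022) and Farsang et al. (2022) give contextual upper bounds for risk measures that minimize a convex loss. Ezer et al. (2026) study linear bandits with random coefficients and a risk-neutral objective. We know of no earlier minimax rates for the present problem.

For risk-neutral linear bandits with $K$ actions and $D$ parameters, oblivious contexts permit regret $\tilde O(\sqrt{DT})$ (Chu et al., 2011). The dimension-free exponent $3/4$ goes back to Abe and Long (1999). For adaptive contexts, Foster and Rakhlin (2020) obtain $\tilde O(\sqrt{KDT})$. The closest work is Jin (2026), who shows that the adaptive rate is $\tilde\Theta(K^{1/4}\sqrt{DT})$ when $K\le D$ and $T\ge D^2$.

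Our problem has about $Kkd$ parameters and becomes linear in about $Kd^2$ features. The last two results therefore suggest the rates $K\sqrt{kdT}$ and $K^{3/4}d\sqrt T$. For long horizons, we prove that the first is optimal when $kK\le d$, so Jin's improvement fails for factor models. Both are polynomially too large when $d/K\ll k\ll d$.

Our proofs borrow several ideas.

- Thin rectangular blocks are known to be extremal for trace-norm matrix prediction (Hazan et al., 2012).
- From Jin (2026) we take the idea of hiding a parameter-dependent action among decoys with the same distribution. We also take his repaired ridge estimates and his use of bonuses.
- Turning a mistake bound into a family of experts is due to Ben-David et al. (2009).
- Fitting ridge regression to an online forecaster's predictions is due to Abbasi-Yadkori et al. (2012).

### 1.2 Contributions and Outlines

- We prove lower bounds for all policies. They hold for Gaussian random coefficients and also for bounded rewards. The main new step makes the location of a block of unknown covariances almost undetectable.
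- We give upper bounds that match up to logarithms in the ranges stated in the abstract. For bounded $K$ they match for every $k\ge4$ and every horizon, even with i.i.d. contexts.

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states and proves the bounds, and Section 5 concludes.

## 2 Problem Setting

An instance assigns to each arm $i\in[K]$ and each $x$ in the unit ball of $\mathbb R^d$ a reward law with mean $x^\top\mu_i$ and variance $\sigma_i^2+x^\top\Sigma_ix$.

At round $t$, an adversary chooses contexts $x_1(t),\dots,x_K(t)$ in the unit ball. It may use the instance, the past and private randomness. The decision maker sees the contexts, pulls an arm $a(t)$, and receives a fresh draw $r(t)$ from the corresponding law.

**Assumption 1.** For every arm $i$:

1. $\|\mu_i\|\le1$ and $\sigma_i^2\le1$.
2. $\Sigma_i\succeq0$, $\operatorname{tr}\Sigma_i\le1$ and $\operatorname{rank}\Sigma_i\le k$.
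3. In every context the centered reward $\xi$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2}$ for all $\lambda\in\mathbb R$.

The trace bound says that the coefficient vector fluctuates on the scale allowed for its mean. The case $\Sigma_i=0$ is the model of Lin et al.

**Definition 1.** For $\rho>0$, let
$$\operatorname{MV}_i(t)=x_i(t)^\top\mu_i-\rho\big(\sigma_i^2+x_i(t)^\top\Sigma_ix_i(t)\big),\qquad \Delta_i(t)=\max_j\operatorname{MV}_j(t)-\operatorname{MV}_i(t).$$
The total regret is $\mathcal R(T)=\sum_{t\le T}\Delta_{a(t)}(t)$. The minimax regret $\mathcal R^*$ is the infimum over policies of the supremum of $\mathbb E\mathcal R(T)$ over adversaries and instances satisfying Assumption 1.

Policies may know $d,k,K,T$ and $\rho$. Throughout, $K,T\ge2$ and $1\le k\le d$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only absolute constants.

## 3 Exponential Weighting

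A single reward gives no unbiased estimate of its variance. It does give one of the mean squared deviation from a proposed center. We therefore use experts who propose both an arm and a center.

Take a countable set of experts with positive prior weights $\pi_e$ summing to one. From the history and the current contexts, expert $e$ computes an arm $a_e(t)$ and a center $\hat m_e(t)\in[-1,1]$. Each arm also has a bonus $b_i(t)\in[0,24(1+\rho)]$ computed from the same information.

**Algorithm 1.** Given $\Gamma\ge1$, set $\eta=(1+\rho)^{-1}\sqrt{\Gamma/(KT\ln T)}$, $r_0=1+2\sqrt{\ln T}$ and $W_e=\pi_e$. At each round:

1. Put $q_e=W_e/\sum_fW_f$ and $p_i=\sum_{e:a_e(t)=i}q_e$. Draw $a(t)\sim p$ and observe $r(t)$.
2. For each expert, compute
$$\hat X_e(t)=\frac{\mathbf 1\{a_e(t)=a(t)\}}{p_{a(t)}}\Big[\rho\big(r(t)-\hat m_e(t)\big)^2+\big(r_0-r(t)\big)_++24(1+\rho)-b_{a(t)}(t)\Big].$$
3. Replace $W_e$ by $W_e/(1+\eta\hat X_e(t))$.

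This is a version of Exp4 (Auer et al., 2002), whose update plays the role of implicit exploration (Neu, 2015). Writing $i=a_e(t)$, define
$$D_e(t)=\Delta_i(t)+\rho\big(\hat m_e(t)-x_i(t)^\top\mu_i\big)^2-b_i(t).$$

**Proposition 1.** Let $e^*$ be an expert chosen with knowledge of the instance and the entire interaction. If $\mathbb E\ln(1/\pi_{e^*})\le\Gamma$, then Algorithm 1 satisfies
$$\mathbb E\mathcal R(T)\le\mathbb E\sum_{t\le T}\big[D_{e^*}(t)+b_{a(t)}(t)\big]+C(1+\rho)\sqrt{\Gamma KT\ln T}.$$

The proof is in Appendix A.

## 4 Regret Analysis

Define
$$\Psi(K,k)=\min\{T,\ K^{1/2}T^{3/4},\ K^{2/3}d^{1/6}T^{2/3},\ K\sqrt{kdT}\},\qquad \Phi=(kK^3d^3)^{1/4}\sqrt T.$$

**Theorem 1.** For $d\ge5$ and $4\le k\le d$,
$$c\rho\,\Psi\big(K,\min\{k,d/K\}\big)\le\mathcal R^*\le C(1+\rho)\,\Psi(K,k)\ln T.$$
The lower bound $c\rho\,\Psi(\sqrt K,k)$ holds even when the context tuples are i.i.d. from a known distribution.

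**Theorem 2.** For $d\ge5$ and $4\le k\le d$, we have $\mathcal R^*\le C(1+\rho)\Phi\ln^{3/2}T$. If also $d/k\le K\le kd$ and $T\ge Kk^2d^2\max\{K,d\}$, then $\mathcal R^*\ge c\rho\,\Phi$.

All the lower bounds hold with $\mu_i=0$ and $\sigma_i=0$. The rewards can be taken to be $x^\top\theta$ with $\theta\sim\mathcal N(0,\Sigma_i)$, or to lie in $\{-1,0,1\}$. The upper bounds hold for every $1\le k\le d$.

**Remark 1.** For fixed $\rho$ and $kK\le d$, Theorem 1 gives four regimes.

| Horizon | Minimax regret, up to a logarithm |
|---|---|
| $T\le K^2$ | $T$ |
| $K^2\le T\le K^2d^2$ | $K^{1/2}T^{3/4}$ |
| $K^2d^2\le T\le K^2k^3d^2$ | $K^{2/3}d^{1/6}T^{2/3}$ |
| $T\ge K^2k^3d^2$ | $K\sqrt{kdT}$ |

Its bounds also match for every $k$ when $K$ is bounded or $KT\le d^5$. Since $\Phi=K\sqrt{kdT}\,(d/(kK))^{1/4}$, Theorem 2 shows that $kK\asymp d$ is a true threshold.

**Remark 2.** For unrestricted rank, $\Phi=K^{3/4}d\sqrt T$. This is at most $d^{3/2}\sqrt{KT}$ when $K\le d^2$, with equality at $K=d^2$. Taking $K=d^2$ and $T=d^8$ in Theorem 2 rules out every guarantee $\tilde O(d^a\sqrt{KT})$ with $a<3/2$ for context-dependent variances.

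### 4.1 Proof Outline

We arrange the covariances of an arm in a grid of *cells*, grouped into rectangular *tiles*. One tile per arm is *live*: its cells change the variance by an amount of order $\varepsilon$. Only the live tile uses rank and trace. Positive semidefiniteness forces diagonal terms that would reveal this tile, and we cancel them with two extra factors.

The adversary then adjusts each context so that the posterior mean of its variance is the same whether or not the tile is live. The decision maker cannot locate the live tile, and so cannot concentrate its pulls there. For Theorem 2 we also hide, within each cell, the time at which it is valuable.

For the upper bounds we build experts from short lists of corrections. In Theorem 1, both directions are governed by
$$H(\varepsilon)=\min\{\varepsilon^{-2},\ \sqrt d/\varepsilon,\ kd\}.$$

### 4.2 Formal Proof of the Lower Bounds

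Let $\nu_z$ be the centered Gaussian law with variance $(1+z)/16$. Alternatively, let it be the symmetric law on $\{-1,0,1\}$ with that variance.

**Lemma 1.** If $|z|,|z'|\le1/8$, then $\operatorname{KL}(\nu_z\|\nu_{z'})\le(z-z')^2$. If $\mathbb EZ=0$ and $|Z|\le\varepsilon\le1/8$, then $\operatorname{KL}(\mathbb E\nu_Z\|\nu_0)\le\varepsilon^4$.

*Proof.* For three-point laws with variances $v,v'$, the first divergence is at most $(v-v')^2/(v'(1-v'))\le(z-z')^2$. The mixture equals $\nu_0$.

For Gaussians, the first divergence is $\frac12(\zeta-\ln(1+\zeta))\le\zeta^2/2$, where $\zeta=(z-z')/(1+z')$. Also $\int\nu_z\nu_{z'}/\nu_0=(1-zz')^{-1/2}$. If $Z'$ is an independent copy of $Z$, the mixture therefore has chi-square divergence
$$\mathbb E(1-ZZ')^{-1/2}-1\le\mathbb E\big[ZZ'/2+(ZZ')^2\big]\le\varepsilon^4.$$
This bounds the KL divergence. ∎

A cell is an element of $[d_1]\times[d_2]$. A tile is a subset $I\times J$ with $|I|=n_1$ and $|J|=n_2$. We require
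$$1+(n+2)d_1+d_2\le d,\qquad(n+1)n_1+2\le k,\qquad(n+1)n_1^2n_2\varepsilon^2\le1.\tag{1}$$

**Lemma 2.** Under (1), there are contexts $x^0$ and $x(p,q,u)$, indexed by cells $(p,q)$ and vectors $u\in\mathbb R^{n+1}$ with $\|u\|\le1$, that have the following property. For every tile $I\times J$ and all unit vectors $\beta_{pq}\in\mathbb R^{n+1}$, some $\Sigma$ satisfying Assumption 1(2) has $(x^0)^\top\Sigma x^0=1/16$ and
$$x(p,q,u)^\top\Sigma\,x(p,q,u)=\tfrac1{16}\big(1+\varepsilon\langle u,\beta_{pq}\rangle\mathbf 1\{(p,q)\in I\times J\}\big).$$

*Proof.* Use a scalar coordinate $y_0$, a block $y_p\in\mathbb R^{n+1}$ and a scalar $y'_p$ for each row, and a scalar $y''_q$ for each column. Put
$$\alpha^2=\frac1{(n+1)n_1},\qquad\gamma=\frac{n_1\varepsilon^2}{\alpha^2}\le\frac1{n_2},\qquad\gamma'=1-\sqrt{1-\gamma}\le\gamma.$$
Define the quadratic form
$$F(y)=\sum_{p\in I}\Big\|\alpha y_p+\frac\varepsilon\alpha\sum_{q\in J}y''_q\beta_{pq}\Big\|^2+\Big(y_0-\alpha^2\sum_{p\in I}y'_p\Big)^2+\Big(y_0-\gamma'\sum_{q\in J}y''_q\Big)^2.$$
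Its rank is at most $(n+1)n_1+2$. Its three parts have traces $1+n_2\gamma$, $1+n_1\alpha^4$ and $1+n_2\gamma'^2$, each at most $2$. Let $\Sigma$ be the matrix of $F/8$.

Set $x(p,q,u)=y/2$, where the only nonzero coordinates of $y$ are
$$y_0=y''_q=1,\qquad y_p=u,\qquad y'_p=\alpha^{-2}\big(1-\sqrt{1-\alpha^2\|u\|^2}\big)\in[0,1].$$
This context has norm at most one and does not depend on which tile is chosen. The first part of $F(y)$ equals
$$\alpha^2\|u\|^2\mathbf 1\{p\in I\}+\gamma\mathbf 1\{q\in J\}+2\varepsilon\langle u,\beta_{pq}\rangle\mathbf 1\{(p,q)\in I\times J\}.$$
The other two equal $1-\alpha^2\|u\|^2\mathbf 1\{p\in I\}$ and $1-\gamma\mathbf 1\{q\in J\}$. Adding them and dividing by $32$ gives the formula. For $x^0$, take $y_0=1$ and all other coordinates zero, and again halve. ∎

From now on $0<\varepsilon\le10^{-3}$ and $h=\lfloor10^{-6}\varepsilon^{-2}\rfloor$.

**Definition 2.** A *cell process* has a random hidden state, taking finitely many values and containing a unit vector $\omega\in\mathbb R^n$. It produces a transcript in $L$ epochs. Epoch $\ell$ begins with a *probe* $w_\ell$ of norm at most one, whose law may depend on the hidden state and the transcript. It continues with $h$ rewards. Each is drawn from $\nu_z$ with
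$$z=\tfrac\varepsilon2\langle w_\ell,m-\omega\rangle,\qquad m=\mathbb E[\omega\mid\text{transcript so far}].\tag{2}$$
Thus $|z|\le\varepsilon$, and $z$ has mean zero given the transcript so far.

Let $\tau_\ell$ be the transcript up to and including $w_\ell$. The process is *deceptive* if for each $\ell$ there is an event $S_\ell$, determined by $\tau_\ell$ and the hidden state, such that
$$\mathbb P(S_\ell)\ge\frac1{4L},\qquad\mathbb P(S_\ell\mid\tau_\ell)\le\frac1L,\qquad\big\langle w_\ell,\omega-\mathbb E[\omega\mid\tau_\ell]\big\rangle\ge\frac12\ \text{ on }S_\ell.\tag{3}$$

**Lemma 3.** A deceptive process with $L=n^2$ exists for $n=1$ and for every $n\ge10^4$.

*Proof.* For $n=1$, take a uniform sign $\omega$, the probe $w_1=1$, and $S_1=\{\omega=1\}$.

For large $n$, the hidden state consists of independent uniform variables $\omega\in\{\pm n^{-1/2}\}^n$ and $\ell^*\in[2L]$. Let $\tau_\ell^-$ be the transcript before epoch $\ell$. Let $Q_\ell$ be the distribution on the cube proportional to the likelihood of the rewards in $\tau_\ell^-$, viewed through (2) as a function of $\omega$.

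Let $\Pi_\ell$ project onto the eigenvectors of $\mathbb E_{Q_\ell}\omega\omega^\top$ with eigenvalue at most $100/n$. This matrix has trace one, so $I-\Pi_\ell$ has rank at most $n/100$. Set $w_\ell=\Pi_\ell v_\ell$, where $v_\ell=\omega$ if $\ell=\ell^*$ and $v_\ell$ is a fresh draw from $Q_\ell$ otherwise.

Fix $\ell\le L$. If $\ell^*\ge\ell$, no earlier probe has used $\omega$. Given $\tau_\ell^-$, the values $\ell,\dots,2L$ of $\ell^*$ are therefore equally likely, and under each of them $\omega$ has law $Q_\ell$. Hence $v_\ell$ has conditional law $Q_\ell$ for every value of $\ell^*$, and
$$\mathbb P(\ell^*=\ell\mid\tau_\ell)=\mathbb P(\ell^*=\ell\mid\tau_\ell^-)\le1/L.$$

When $\ell^*\ne\ell$, the probe is also conditionally independent of $\omega$. So $\mathbb E[\omega\mid\tau_\ell]$ is within $1/L$ of $\bar m=\mathbb E[\omega\mathbf 1\{\ell^*\ne\ell\}\mid\tau_\ell^-]$. On $\{\ell^*=\ell\}$ this gives
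$$\big\langle w_\ell,\omega-\mathbb E[\omega\mid\tau_\ell]\big\rangle\ge1-\|(I-\Pi_\ell)\omega\|^2-|\langle\omega,\Pi_\ell\bar m\rangle|-1/L.\tag{4}$$

We now condition on $\ell^*=\ell$. By the definition of the projections,
$$\mathbb E\langle\omega,\Pi_\ell\bar m\rangle^2\le100/n,\qquad\mathbb E\langle w_j,\omega\rangle^2\le100/n\quad(j<\ell).$$
Compare the transcript with one that uses the same probe rules but omits $\omega$ from (2). Lemma 1 and the chain rule bound the mutual information:
$$I(\omega;\tau_\ell^-)\le Lh\,\frac{\varepsilon^2}4\,\frac{100}n\le10^{-4}n.$$

For a fixed projection $P$ and a standard Gaussian vector $g$, the inequality $\cosh s\le e^{s^2/2}$ gives
$$\mathbb Ee^{n\|P\omega\|^2/4}=\mathbb Ee^{\sqrt{n/2}\langle Pg,\omega\rangle}\le\mathbb Ee^{\|Pg\|^2/4}=2^{\operatorname{rank}(P)/2}.$$
The Donsker–Varadhan inequality now yields
$$\mathbb E\|(I-\Pi_\ell)\omega\|^2\le\frac4n\Big(10^{-4}n+\frac{n\ln2}{200}\Big)\le0.02.$$

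By Markov's inequality, each of the events $\|(I-\Pi_\ell)\omega\|^2>1/8$ and $|\langle\omega,\Pi_\ell\bar m\rangle|>1/4$ has conditional probability at most $0.16$. Let $S_\ell$ be the event that $\ell^*=\ell$ and neither occurs. Then (3) follows from (4). ∎

**Lemma 4.** Assume (1), and take a deceptive process with $L$ epochs. Suppose the grid contains $G$ disjoint tiles of $N=n_1n_2$ cells, where
$$GL\le K,\qquad NL\varepsilon^2\le1,\qquad16\lceil T/L\rceil\le(K-1)GNh.\tag{5}$$
Then $\mathcal R^*\ge2^{-14}\rho\varepsilon T$.

*Proof.* We construct a random instance with all $\mu_i$ and $\sigma_i$ zero, together with an adversary.

*Construction.* Arm $K$ always receives $x^0$ and has variance $1/16$ there. For each arm $i<K$, independently choose a uniform live tile $g_i\in[G]$. Give each cell of this tile an independent copy of the cell process. Define $\Sigma_i$ by Lemma 2, using $\beta=(1,\omega)/\sqrt2$ in each live cell.

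Give each cell of the other tiles an independent *blank transcript*. Its rewards are drawn from $\nu_0$. Its probes are drawn from the cell process's conditional law of the next probe given the transcript. Live and blank transcripts have equivalent laws, so $m$ in (2) is defined as a function of either kind.

Split the rounds into $L$ epochs of length at most $\lceil T/L\rceil$. In each round, each arm $i<K$ independently selects at most one of its $GN$ cells, each with probability $L/(8(K-1)N)$. A cell is *closed* once its $h$ rewards for the current epoch have been used.

If arm $i$ selects an open cell $(p,q)$ in epoch $\ell$, it receives $x(p,q,u)$ with
$$u=(\langle w_\ell,m\rangle,-w_\ell)/\sqrt2,$$
where $m$ belongs to the cell's next unused reward. Pulling the arm uses that reward. Otherwise the arm receives $x^0$.

By Lemma 2 and (2), every reward has the law prescribed by the instance. The adversary needs no advance knowledge of rewards: it observes the used ones and simulates the unused ones at the end of each epoch. It is therefore admissible. For the analysis we draw all transcripts in advance. The interaction is then a function of the transcripts and of independent external randomness.

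Fix a round $t$ in epoch $\ell$, and write the variance of arm $i$ as $(1+z_i)/16$. The regret of this round is $\frac\rho{16}(z_{a(t)}-\min_iz_i)$.

*Step 1: the decision maker gains nothing.* Fix a live cell, and condition on the $g_i$, all other cells and the external randomness. The event that round $t$ uses a specified reward of this cell is determined by the transcript preceding that reward. The corresponding $z$ has conditional mean zero. Summing over rewards and cells gives $\mathbb Ez_{a(t)}=0$.

*Step 2: few live cells are closed.* Put $\delta=10^{-3}$. By Lemma 1, the chain rule and (5), the KL divergence from a live tile's transcripts to blank ones is at most $NLh\varepsilon^4\le\delta^2$. Blanking arm $i$ thus changes the joint law of $g_i$ and the interaction by at most $\delta$ in total variation.

Let $\varphi_{i,g}$ be the fraction of tile $g$ that is closed on arm $i$ just before round $t$. After blanking, $g_i$ is independent of the interaction, so $\varphi_{i,g_i}-G^{-1}\sum_g\varphi_{i,g}$ has mean zero. Its true mean is therefore at most $2\delta$. Also $\sum_{i,g}\varphi_{i,g}\le\lceil T/L\rceil/(Nh)$. Hence
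$$\frac1{K-1}\sum_{i<K}\mathbb E\varphi_{i,g_i}\le\frac1{16}+2\delta.\tag{6}$$

*Step 3: closure does not single out $S_\ell$.* Fix the $j$th live cell of arm $i$, and let $y$ be its $h$ rewards in epoch $\ell$. Given its hidden state and $\tau_\ell$, Lemma 1 and Pinsker's inequality put the law of $y$ within $\delta$ of $\nu_0^{\otimes h}$.

Let $E$ be the event that this cell is closed just before round $t$. Given the cell's hidden state and transcript, the probability of $E$ is some function $f(\tau_\ell,y)\in[0,1]$. Let $f_0(\tau_\ell)$ be its average over $y\sim\nu_0^{\otimes h}$. By (3),
$$\mathbb P(S_\ell\cap E)\le\mathbb E\big[\mathbf 1_{S_\ell}(f_0+\delta)\big]\le\frac{\mathbb Ef_0+\delta}L\le\frac{\mathbb P(E)+2\delta}L.\tag{7}$$

*Step 4: the posterior mean moves little.* For the same cell, put $X=\langle w_\ell,\omega\rangle\in[-1,1]$ and $M_s=\mathbb E[X\mid\tau_\ell,y_1,\dots,y_s]$. Conditionally on $\tau_\ell$,
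$$\mathbb E|M_h-M_0|=\mathbb E\big[(X-M_0)\operatorname{sign}(M_h-M_0)\big]\le2\delta\,\mathbb E|X-M_0|\le2\delta.$$
The first inequality holds because the expectation would vanish if $y$ were drawn independently from $\nu_0^{\otimes h}$.

Call the cell *calm* if $\max_s|M_s-M_0|\le1/4$. By Doob's inequality, calmness fails with probability at most $8\delta$ given $\tau_\ell$. Conditioning further on the hidden state changes the law of $y$ by at most $2\delta$. Therefore
$$\mathbb P(S_\ell\text{ and not calm})\le10\delta/L.\tag{8}$$

*Step 5: some arm has low variance.* By (3) and (6)–(8), a live cell is open, calm and satisfies $S_\ell$ with average probability at least
$$(1/4-1/16-14\delta)/L\ge1/(8L).$$
Let $B_i$ be the event that arm $i$ selects such a cell at round $t$. The selections are fresh, so $\sum_i\mathbb P(B_i)\ge1/64$.

Let $A_i\supseteq B_i$ be the event that arm $i$ selects a live cell satisfying $S_\ell$. The $A_i$ are independent, and $\sum_i\mathbb P(A_i)\le1/8$. Bonferroni's inequality gives
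$$\mathbb P\Big(\bigcup_iB_i\Big)\ge\frac1{64}-\frac12\Big(\frac18\Big)^2=\frac1{128}.$$
On $B_i$ we have $z_i\le-\varepsilon/8$, and always $\min_iz_i\le z_K=0$. With Step 1, the expected regret of round $t$ is at least $2^{-14}\rho\varepsilon$. Summing over rounds and fixing a worst instance finishes the proof. ∎

*Proof of the lower bounds in Theorem 1.* Let $\bar\varepsilon=\Psi(K,\min\{k,d/K\})/T\le1$. The definition of $\Psi$ gives
$$T\bar\varepsilon^2\le K\min\{KH(\bar\varepsilon),d^2\}.$$
Put $\varepsilon=c_0\bar\varepsilon$ for a small absolute constant $c_0$. Take $n=L=1$, $d_1=d_2=\lfloor(d-1)/4\rfloor\ge d/8$, and
$$n_2=\min\{d_2,\lfloor1/(2\varepsilon^2)\rfloor\},\qquad n_1=\min\{d_1,\ \lfloor k/2\rfloor-1,\ \lfloor(2n_2\varepsilon^2)^{-1/2}\rfloor\}.$$
These are positive integers. They satisfy (1) and $N\varepsilon^2\le1$.

If $n_2<d_2$, then $N\gtrsim\varepsilon^{-2}$. Otherwise $N\gtrsim\min\{kd,\sqrt d/\varepsilon\}$. In both cases $N\gtrsim H(\bar\varepsilon)$. The grid contains at least $d_1d_2/(4N)$ disjoint tiles. Using as many as possible, up to $K$, gives $GN\gtrsim\min\{KH(\bar\varepsilon),d^2\}$. Thus $(K-1)GNh\gtrsim T/c_0^2$, and Lemma 4 applies when $c_0$ is small.

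For i.i.d. contexts, use $\bar\varepsilon=\Psi(\sqrt K,k)/T$, the same formulas, and one fixed tile. Now $T\bar\varepsilon^2\le KH(\bar\varepsilon)$, so $T\le(K-1)Nh$ for small $c_0$. Give each cell of each arm $i<K$ an independent uniform sign $\omega$, with $\beta=(1,\omega)/\sqrt2$.

In each round, show one uniformly chosen arm-cell pair with $u=(0,-1)/\sqrt2$, and give all other arms $x^0$. The shown arm should be pulled exactly when $\omega=1$, and an error costs $\rho\varepsilon/32$. Replacing that cell's rewards by draws from $\nu_0$ changes the history by KL divergence at most $\varepsilon^2T/((K-1)N)\le10^{-6}$. After this replacement the error probability is $1/2$. The true error probability is therefore at least $0.499$ in every round. ∎

*Proof of the lower bound in Theorem 2.* Put $\kappa=kK/d\in[1,k^2]$, so that $\Phi=\kappa^{1/4}d\sqrt{KT}$. The hypotheses imply $T\ge\max\{Kd^2,d^4,d^5/K\}$, and hence $\Psi(K,d/K)=d\sqrt{KT}$. Theorem 1 therefore covers $\kappa\le10^{10}$.

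For larger $\kappa$, take $n=\lfloor\sqrt\kappa/8\rfloor\in[10^4,k/8]$ and $L=n^2$. Set
$$d_1=\Big\lfloor\frac d{2(n+2)}\Big\rfloor,\quad n_1=\Big\lfloor\frac k{2(n+2)}\Big\rfloor,\quad d_2=n_2=\lfloor d/4\rfloor,\quad G=\lfloor d_1/n_1\rfloor.$$
The first two conditions of (1) hold. Also $G\le2d/k$, so $GL\le K$, and $GN\asymp d^2/n$.

Let $\varepsilon=c_0\Phi/T$, so that $\varepsilon^2\asymp c_0^2nKd^2/T$. Then
$$(n+1)n_1^2n_2\varepsilon^2\lesssim c_0^2\frac{Kk^2d^3}T,\qquad NL\varepsilon^2\lesssim c_0^2\frac{K^2k^2d^2}T,\qquad(K-1)GNh\gtrsim\frac T{c_0^2L}.$$
We have $T\ge L$. For small $c_0$, these estimates give $\varepsilon\le10^{-3}$, (1) and (5). Lemmas 3 and 4 complete the proof. ∎

### 4.3 Formal Proof of the Upper Bounds

A *forecaster* is a fixed rule that maps the contexts seen so far on one arm to a number.

**Lemma 5.** For $T^{-1/2}\le\varepsilon\le1$, there is a family of at most $\exp(CH(\varepsilon)\ln T)$ pairs of forecasters with the following property. For every admissible arm and every sequence of $T$ contexts, one pair predicts all the means within $\varepsilon$ and all the variances within $4\varepsilon$.

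*Proof.* First consider a target $\langle\vartheta,\phi_t\rangle$ with $\|\phi_t\|\le1$ and $\|\vartheta\|\le R$. Start from $\hat\vartheta=0$. At round $t$, while $|\langle\vartheta-\hat\vartheta,\phi_t\rangle|>\varepsilon$, add $\pm\varepsilon\phi_t$ to $\hat\vartheta$ with the sign of this error.

Each correction lowers $\|\vartheta-\hat\vartheta\|^2$ by at least $\varepsilon^2$. The list of rounds and signs determines a forecaster. Hence $(2T+1)^{R^2/\varepsilon^2}$ forecasters suffice for accuracy $\varepsilon$.

For the mean, use this family or an $\varepsilon$-net of the unit ball. The smaller one has log-size at most $C\min\{\varepsilon^{-2},d\}\ln T\le CH(\varepsilon)\ln T$.

For the variance, let $j=\min\{k,\lfloor1/(\varepsilon\sqrt d)\rfloor\}$. Write $\Sigma=BB^\top+\Sigma'$, where $B\in\mathbb R^{d\times j}$ carries the $j$ largest eigenvalues. Then $\|B\|_F\le1$ and $\|\Sigma'\|_F^2\le1/(j+1)$.

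An $\varepsilon$-net for $B$ has at most $(3/\varepsilon)^{jd}$ points and approximates $\|B^\top x\|^2$ within $2\varepsilon$. Here $jd\le H(\varepsilon)$, using $jd\le j^2d\le\varepsilon^{-2}$.

If $j=k$, then $\Sigma'=0$. Otherwise we predict $x^\top\Sigma'x$ by corrections with $\phi_t=x_tx_t^\top$. There are at most $1/((j+1)\varepsilon^2)$ of them. This is at most $H(\varepsilon)$ because $1/(\varepsilon\sqrt d)<j+1\le k$. Finally, round $\sigma^2$ to a grid of width $\varepsilon$. ∎

*Proof of the upper bound in Theorem 1.* Each round costs at most $2(1+\rho)$, so assume $\varepsilon=\Psi(K,k)/T<1$. Then $\varepsilon\ge T^{-1/2}$ and $K^2H(\varepsilon)\le T\varepsilon^2$.

An expert consists of one pair from Lemma 5 for each arm, with mean forecasts clipped to $[-1,1]$. It recommends the arm with the largest predicted mean-variance and uses that arm's predicted mean as its center. Take a uniform prior, zero bonuses and $\Gamma=CKH(\varepsilon)\ln T$.

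On every trajectory, some expert has $D_e(t)\le(2+9\rho)\varepsilon$ for all $t$. Proposition 1 gives $\mathbb E\mathcal R(T)\le C(1+\rho)\varepsilon T\ln T$. ∎

*Proof of the upper bound in Theorem 2.* We may assume $K\le T$. Let $\phi(x)=(1,x,xx^\top)/\sqrt3$, which has norm at most one and dimension at most $3d^2$. The first two moments of arm $i$ are
$$f_i^1(x)=x^\top\mu_i\in[-1,1],\qquad f_i^2(x)=\sigma_i^2+x^\top(\Sigma_i+\mu_i\mu_i^\top)x\in[0,3].$$
They have the form $f_i^j(x)=\langle\vartheta_i^j,\phi(x)\rangle$ with $\|\vartheta_i^j\|\le4$.

*Step 1: denoised labels.* Write $\Sigma_i=B_iB_i^\top$ with $B_i\in\mathbb R^{d\times k}$ and discretize the parameters. This gives a uniform $1/T$-cover of the tuples $(f_i^j)_{i\le K}$ with log-size at most $CKkd\ln T$.

For outcomes and predictions in $[-Y,Y]$, the exponentially weighted average of $M$ forecasters has square-loss regret at most $8Y^2\ln M$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Apply this to $r(t)^j$ clipped at $Y=C\ln T$, for $j=1,2$. By Assumption 1(3), clipping changes the conditional mean by at most $1/T$. The resulting predictions $\hat y_t^j$ satisfy
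$$\mathbb E\sum_{t,j}\big(\hat y_t^j-f^j_{a(t)}(x_{a(t)}(t))\big)^2\le CKkd\ln^3T.\tag{9}$$

*Step 2: experts.* Let $A_i$ be the identity plus the sum of $\phi\phi^\top$ over past pulls of arm $i$. At the current round, write $\phi_i=\phi(x_i(t))$ and $s_i=\|\phi_i\|_{A_i^{-1}}>0$. Put $\alpha=(kK/d)^{1/4}\ln T$.

An expert $e$ is a finite list of corrections $(t,i,j,\pm)$, with prior weight $\frac12(8KT)^{-|e|}$. It keeps vectors $\hat\vartheta_i^j$, initially zero. A correction scheduled for round $t$ adds $\pm\alpha A_i^{-1}\phi_i/s_i$ to $\hat\vartheta_i^j$ before the recommendation is made. After arm $i$ is pulled, the expert replaces $\hat\vartheta_i^j$ by the minimizer of
$$v\mapsto\|v-\hat\vartheta_i^j\|_{A_i}^2+(\hat y_t^j-\langle v,\phi_i\rangle)^2.\tag{10}$$

Let $e^*$ be the list obtained by correcting toward the truth as long as $|\langle\vartheta_i^j-\hat\vartheta_i^j,\phi_i\rangle|>\alpha s_i$. Its potential $\sum_{i,j}\|\vartheta_i^j-\hat\vartheta_i^j\|_{A_i}^2$ starts at no more than $32K$. Each correction lowers it by at least $\alpha^2$.

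Evaluating (10) at $v=\vartheta_i^j$ shows that a pull raises the potential by at most the corresponding summands in (9). Hence $\mathbb E|e^*|\le CKkd\,\alpha^{-2}\ln^3T$, and we can take $\Gamma=C\sqrt{kKd^3}\ln^2T$.

*Step 3: bonuses.* Each expert clips its two moment predictions to $[-1,1]$ and $[0,3]$. With $\delta_i=\min\{3,\alpha s_i\}$, it recommends an arm maximizing
$$\hat f_i^1-\rho\big(\hat f_i^2-(\hat f_i^1)^2\big)+(1+3\rho)\delta_i$$
and uses $\hat f_i^1$ as its center.

For $e^*$, both moment errors are at most $\delta_i$ on every arm. Its recommended arm therefore has gap at most $2(1+3\rho)\delta_i$ and squared center error at most $2\delta_i$. The bonuses $b_i=(2+8\rho)\delta_i$ make $D_{e^*}(t)\le0$.

Finally, $s^2\le2\ln(1+s^2)$ for $s\le1$, so
$$\sum_ts_{a(t)}^2\le2\sum_i\ln\det A_i\le6Kd^2\ln(1+T).$$
Proposition 1 and the Cauchy–Schwarz inequality give
$$\mathbb E\mathcal R(T)\le C(1+\rho)\big(\alpha d+\sqrt\Gamma\big)\sqrt{KT\ln T}\le C(1+\rho)\Phi\ln^{3/2}T.\qquad∎$$

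## 5 Conclusion

We have determined, up to logarithms, the minimax regret of mean-variance contextual bandits with random coefficients in the ranges of Remark 1 and Theorem 2. The rate has an intermediate $d^{1/6}T^{2/3}$ phase, and its dependence on the number of arms changes at $kK\asymp d$.

Three questions remain open. Outside those ranges our bounds can differ by a factor of up to $(kK/d)^{1/4}$, besides logarithms. They are not sharp as $\rho\to0$. Our algorithms also do not run in polynomial time, and we do not know whether a Thompson sampling method can attain the same rates.

## Appendix A Proof of Proposition 1

Let $\mathbb E_t$ condition on the past and the current contexts, and put $\bar X_e(t)=\mathbb E_t\hat X_e(t)$. Assumption 1(3) gives $\mathbb P(\xi>s)\le e^{-s^2/4}$, so $\mathbb E(r-r_0)_+\le2/T$ for every arm and context. Since $(r_0-r)_+=r_0-r+(r-r_0)_+$,
$$0\le\bar X_e(t)-\Big[r_0+24(1+\rho)-\max_i\operatorname{MV}_i(t)+D_e(t)\Big]\le\frac2T.\tag{11}$$
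The bracket in Algorithm 1 is nonnegative and has second moment at most $C(1+\rho)^2\ln T$. As $\sum_eq_e/p_{a_e(t)}\le K$,
$$\mathbb E_t\sum_eq_e\hat X_e(t)^2\le CK(1+\rho)^2\ln T.\tag{12}$$

Use $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$, and compare the final total weight with the weight of $e^*$. On every trajectory,
$$\eta\sum_{t,e}q_e\hat X_e(t)\le\ln\frac1{\pi_{e^*}}+\sum_t\ln\big(1+\eta\hat X_{e^*}(t)\big)+\eta^2\sum_{t,e}q_e\hat X_e(t)^2.\tag{13}$$

The process $\sum_e\pi_e\prod_{s\le t}(1+\eta\hat X_e(s))\exp(-\eta\bar X_e(s))$ is a nonnegative supermartingale starting at one. It dominates its $e^*$ term, however $e^*$ is chosen. Jensen's inequality therefore gives
$$\mathbb E\sum_t\ln\big(1+\eta\hat X_{e^*}(t)\big)\le\Gamma+\eta\,\mathbb E\sum_t\bar X_{e^*}(t).$$
Combining this with (12) and (13),
$$\mathbb E\sum_t\Big[\sum_eq_e\bar X_e(t)-\bar X_{e^*}(t)\Big]\le\frac{2\Gamma}\eta+C\eta(1+\rho)^2KT\ln T.$$
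Now apply (11), the inequality $\sum_eq_eD_e(t)\ge\mathbb E_t[\Delta_{a(t)}(t)-b_{a(t)}(t)]$, and the definition of $\eta$. ∎
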